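# A SHORT CONVERGENCE PROOF FOR SCHEDULE-FREE STOCHASTIC GRADIENT DESCENT WITH CONSTANT AVERAGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Schedule-Free SGD (SF-SGD) queries gradients at a point $y_t$ and returns an averaged point $x_t$. For smooth nonconvex objectives and a constant averaging coefficient, a recent theorem bounds the gradient at $x_t$, the gradient at $y_t$, and their difference. Its proof expands a tuned Lyapunov function and determines the sign of the remainder through two quadratic inequalities. We prove the whole theorem with one triangle inequality, one completed square, and one telescoping sum. The idea is to regard $x_t$ as inexact gradient descent whose error, apart from fresh noise, is smaller than the previous search direction. A single estimate then gives all three bounds, on a wider range of learning rates and with a six times smaller bound on the gradient difference.

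## 1 INTRODUCTION

Learning-rate schedules usually require the length of training to be fixed beforehand. SF-SGD (Defazio et al., 2024) replaces the schedule by iterate averaging. Algorithm 1 is its mini-batch version with a constant averaging coefficient, an iteration also known as generalized primal averaging (Defazio et al., 2025).

> **Algorithm 1** SF-SGD with constant averaging
>
> **Require:** $x_0=z_0$, learning rate $\eta>0$, batch sizes $b_t\in\mathbb N$, $\beta\in[0,1]$, $c\in(0,1)$
>
> 1. **for** $t=0,\dots,T-1$ **do**
> 2. $\quad y_t:=(1-\beta)z_t+\beta x_t$
> 3. $\quad z_{t+1}:=z_t-\eta g_t$, where $g_t$ is a mini-batch gradient at $y_t$
> 4. $\quad x_{t+1}:=(1-c)x_t+cz_{t+1}$
> 5. **end for**

Suppose that $f$ is $L$-smooth with infimum $f^\star$, and that the stochastic gradients have variance at most $\sigma^2$ (see Section 2). With minima over $0\le t<T$, write

$$
G^2(x_T):=\min_t\mathbb E\|\nabla f(x_t)\|^2,\qquad
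G^2(x_T,y_T):=\min_t\mathbb E\|\nabla f(x_t)-\nabla f(y_t)\|^2,
$$

and define $G^2(y_T)$ like $G^2(x_T)$. For $\epsilon\in(0,1)$, put

$$
U_T:=\frac{2(f(x_0)-f^\star)}{c\eta T}+\frac{\sigma^2}{T}\sum_{t=0}^{T-1}\frac1{b_t},
\qquad
\delta:=\begin{cases}
\dfrac{\epsilon}{2\max\{1+L,\,L^2(1-\beta)\}+L\sqrt{1-\beta}}&(\beta<1),\\[3mm]
\dfrac{\epsilon}{2\{(1-\epsilon)+L\epsilon\}}&(\beta=1).
\end{cases}
$$

The main theorem of Anonymous (2026, Theorem 1) states that, for $c\in(\epsilon,1)$,

$$
\begin{aligned}
&G^2(x_T)\le U_T&&\text{if }0<\eta<\delta,\\
&G^2(y_T)\le 2U_T\ \text{ and }\ G^2(x_T,y_T)\le 6U_T&&\text{if }0<\eta<\delta/2.
\end{aligned}\tag{1}
$$

Our goal is a short, self-contained proof of (1) with no loss in its constants or its parameter range.

### 1.1 Previous Works

Table 1 lists the closest arguments. To our knowledge, the only earlier argument for all of (1) is that of Anonymous (2026).

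**Table 1:** Related nonconvex analyses. "Gap" means $\nabla f(y_t)-\nabla f(x_t)$.

| Ref. | Parameters | Bounds at | Method |
|---|---|---|---|
| Brown et al. (2025) | varying $c_t$, rates for $\beta=1$ | $x_t=y_t$ | tuned Lyapunov function |
| Kondo & Iiduka (2026) | constant $c$, $\beta=1$ | $x_t=y_t$ | tuned Lyapunov function |
| Chae & Kim (2026) | decreasing $c_t$, $\beta<1$ | $y_t$ | tuned Lyapunov function built on $f(y_t)$ |
| Anonymous (2026) | constant $c$, $\beta\in[0,1]$ | $x_t$, $y_t$, gap | tuned Lyapunov function, two sign analyses |
| This paper | constant $c$, $\beta\in[0,1]$ | $x_t$, $y_t$, gap | one error bound for inexact gradient descent |

**Proof Technique.** Anonymous (2026) follows Brown et al. (2025) in using $f(x_t)+\Lambda\|z_t-x_t\|^2$, with $\Lambda$ chosen to cancel an inner product. After a five-part auxiliary lemma, the two summands are expanded separately, which leaves a remainder $R(c,\eta,\beta)\|z_t-x_t\|^2$. The sign of $R$ is studied by solving one quadratic inequality in $c$ and another in $\eta$. The bounds for $y_t$ and the gap need a second sign computation. None of these steps occurs in our proof.

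**Parameters $\beta$ and $c$.** At $\beta=1$, Algorithm 1 is the stochastic heavy-ball method and the gap vanishes. In that case Kondo & Iiduka (2026, Theorem 1) already give $G^2(x_T)\le U_T$ for $L\eta<2-c$. For $\beta<1$, the recursion for $y_t$ belongs to the momentum family analyzed by Wang & Yurtsever (2026). For a decentralized variant, Ghaderyan & Werner (2026) bound the gradient at the query points and then transfer the bound to the averaged points. Their constants and learning-rate conditions do not give (1).

**Borrowed Ideas.** The momentum form of the iteration is known; see Defazio (2020) for $\beta=1$ and Morwani et al. (2025) for SF-SGD. Completing the square in the smoothness inequality while keeping the negative squared step is standard for biased gradient estimators (Li et al., 2021, Lemma 2). Telescoping consecutive squared steps is classical for inertial methods (Ochs et al., 2014). We derive each of these steps where it is used.

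### 1.2 Contributions

**(1)** We bound the error of the search direction and the gap together by the previous search direction (Lemma 1). This one estimate replaces the Lyapunov expansion and both sign analyses.

**(2)** We obtain all of (1) whenever $L\eta\le1$ and $L\eta(1-\beta)\le c/2$, a range that contains $(0,\delta)$. The restriction to $\delta/2$ disappears, and $6U_T$ improves to $U_T$ (Theorem 1). The proof also covers parameters at which the earlier sign claim fails (Appendix A.5).

**(3)** As a separate by-product, we show that the factor $2$ in the bound at $y_t$ is unnecessary (Proposition 2).

## 2 Problem Setting and Preliminaries

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, equipped with the Euclidean norm. Let $\xi$ be a random index in $\{1,\dots,n\}$. The hypotheses are those under which (1) is stated.

**Assumption 1.**

(A1) $f$ is continuously differentiable and $f^\star:=\inf f>-\infty$.

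(A2) $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$.

(A3) $\mathbb E_\xi\nabla f_\xi(x)=\nabla f(x)$ and $\mathbb E_\xi\|\nabla f_\xi(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.

Integrating (A2) along a segment gives

$$
f(x+s)\le f(x)+\langle\nabla f(x),s\rangle+\frac L2\|s\|^2. \tag{2}
$$

The mini-batch gradient is $g_t:=b_t^{-1}\sum_{i=1}^{b_t}\nabla f_{\xi_{t,i}}(y_t)$, where the $\xi_{t,i}$ are independent copies of $\xi$. Each iterate takes finitely many values, so all expectations are finite.

Let $\mathbb E_t$ denote expectation conditional on the samples drawn before step $t$. By (A3), the noise $g_t-\nabla f(y_t)$ has conditional mean zero and conditional second moment at most $\sigma^2/b_t$. Hence every vector $v$ determined by those earlier samples satisfies

$$
\mathbb E_t\|v+g_t-\nabla f(y_t)\|^2\le\|v\|^2+\frac{\sigma^2}{b_t}. \tag{3}
$$

## 3 Main Result

Define the search direction and the gap by

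$$
m_t:=\frac{x_t-z_{t+1}}{\eta},\qquad m_{-1}:=0,\qquad e_t:=\nabla f(y_t)-\nabla f(x_t).
$$

Line 4 of Algorithm 1 and $x_0=z_0$ give $x_t-z_t=(1-c)\eta m_{t-1}$ for all $t\ge0$. Lines 4, 3 and 2 therefore become

$$
x_{t+1}=x_t-c\eta m_t,\qquad m_t=(1-c)m_{t-1}+g_t,\qquad x_t-y_t=\eta(1-\beta)(1-c)m_{t-1}. \tag{4}
$$

Thus $x_t$ performs gradient descent with step size $c\eta$ and error $m_t-\nabla f(x_t)$. We control this error under the condition

$$
L\eta\le1,\qquad L\eta(1-\beta)\le\frac c2. \tag{5}
$$

**Lemma 1.** *Under Assumption 1 and (5), for all $t\ge0$,*

$$
\mathbb E_t\|m_t-\nabla f(x_t)\|^2+\|e_t\|^2\le(1-c)\|m_{t-1}\|^2+\frac{\sigma^2}{b_t}.
$$

Condition (5) includes every learning rate allowed in (1).

**Proposition 1.** *If $0<\epsilon<c<1$, $\beta\in[0,1]$ and $0<\eta<\delta$, then (5) holds.*

Inserting Lemma 1 into (2) gives the theorem. Appendices A.1–A.3 contain the three proofs.

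**Theorem 1** (Joint bound on the gradient and the gap)**.** *Let Assumption 1 hold, and let $c\in(0,1)$, $\beta\in[0,1]$ and $\eta>0$ satisfy (5). Then, for all $T\ge1$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\Big[\|\nabla f(x_t)\|^2+\|\nabla f(x_t)-\nabla f(y_t)\|^2\Big]\le U_T. \tag{6}
$$

*Consequently,*

$$
G^2(x_T)\le U_T,\qquad G^2(y_T)\le2U_T,\qquad G^2(x_T,y_T)\le U_T,
$$

*and in particular (1) holds. All three quantities are (i) $O(1/T+\sigma^2/b)$ if $b_t=b$, and (ii) $O(1/T)$ if $\sum_{t\ge0}b_t^{-1}<\infty$.*

**Why is no sign analysis needed?** A step along $m_t$ gains $(1-c)\|m_t\|^2$ in the descent inequality, in addition to $\|\nabla f(x_t)\|^2$. By Lemma 1, this extra gain pays for both the next error and the next gap, so nothing remains to estimate. The lemma is easy because the gap is kept in the same norm as the momentum term $(1-c)m_{t-1}$, whose length it increases by at most a fraction $c/2$.

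The quantity that telescopes is a multiple of $f(x_t)+\frac{c}{2\eta(1-c)}\|z_t-x_t\|^2$. It has the same shape as the earlier Lyapunov functions, but the proof never has to choose its weight or expand its quadratic term.

**Does the factor 2 show a benefit of averaging?** Anonymous (2026) reads the difference between $U_T$ and $2U_T$ as evidence in favor of $x_t$. The next statement, which is not used for Theorem 1, shows that the factor comes from the method of proof. Its proof (Appendix A.4) tracks $f(y_t)$, as Chae & Kim (2026) do for decreasing $c_t$.

**Proposition 2.** *Let Assumption 1 hold, let $L\eta\le1$, and put $\kappa:=1-\beta+\beta c\ge c$. Then*

$$
G^2(y_T)\le\frac{2(f(x_0)-f^\star)}{\kappa\eta T}+\frac{\sigma^2}{T}\sum_{t=0}^{T-1}\frac1{b_t}\le U_T.
$$

## 4 Conclusion and Future Work

With constant averaging, SF-SGD is an inexact gradient method in which each step pays for the error of the next, up to fresh noise. This gives all three bounds in (1) at once.

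Two questions remain outside this argument. For $\beta<1$ and fixed $\eta$, condition (5) eventually fails when $c_t\to0$, so the choice $c_t=1/(t+1)$ needs another idea. Also, upper bounds such as ours do not decide which of $x_t$ and $y_t$ actually has the smaller gradient.

## A Proofs

The proof of (1) is complete at the end of Appendix A.3. Appendices A.4 and A.5 are supplements.

### A.1 Proof of Lemma 1

By (A2), (4) and (5), we have $\|e_t\|\le L\|x_t-y_t\|\le\frac c2(1-c)\|m_{t-1}\|$. Also by (4),

$$
m_t-\nabla f(x_t)=\big\{(1-c)m_{t-1}+e_t\big\}+g_t-\nabla f(y_t).
$$

The vector in braces is determined before step $t$, so (3) and the triangle inequality give

$$
\mathbb E_t\|m_t-\nabla f(x_t)\|^2+\|e_t\|^2\le\Big[\Big(1+\frac c2\Big)^2+\Big(\frac c2\Big)^2\Big](1-c)^2\|m_{t-1}\|^2+\frac{\sigma^2}{b_t}.
$$

The square bracket equals $1+c+c^2/2$, which is at most $\sum_{k\ge0}c^k=1/(1-c)$. ∎

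### A.2 Proof of Proposition 1

If $\beta<1$, the denominator of $\delta$ is at least $2L$, so $L\eta\le\epsilon/2<c/2$. If $\beta=1$, it is at least $2L\epsilon$, so $L\eta\le1/2$, while $L\eta(1-\beta)=0$. ∎

### A.3 Proof of Theorem 1

Apply (2) to the step $x_{t+1}=x_t-c\eta m_t$, use $L\eta\le1$, and complete the square:

$$
\begin{aligned}
\frac2{c\eta}\big(f(x_{t+1})-f(x_t)\big)&\le-2\langle\nabla f(x_t),m_t\rangle+c\|m_t\|^2\\
&=\|m_t-\nabla f(x_t)\|^2-\|\nabla f(x_t)\|^2-(1-c)\|m_t\|^2.
\end{aligned}
$$

Take expectations and insert Lemma 1:

$$
\mathbb E\big[\|\nabla f(x_t)\|^2+\|e_t\|^2\big]\le\frac2{c\eta}\mathbb E\big[f(x_t)-f(x_{t+1})\big]+(1-c)\,\mathbb E\big[\|m_{t-1}\|^2-\|m_t\|^2\big]+\frac{\sigma^2}{b_t}.
$$

Both differences telescope. Since $m_{-1}=0$ and $f(x_T)\ge f^\star$, averaging over $0\le t<T$ gives (6).

The three bounds follow because a minimum is at most an average and $\|\nabla f(y_t)\|^2\le2(\|\nabla f(x_t)\|^2+\|e_t\|^2)$. Proposition 1 then gives (1), and the rates (i) and (ii) are read off from $U_T$. ∎

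### A.4 Proof of Proposition 2

Write $q_t:=\nabla f(y_t)$. Algorithm 1 and (4) give $y_{t+1}-y_t=-\eta\{(1-\beta)g_t+\beta c\,m_t\}$. By (2), $L\eta\le1$ and the convexity of $\|\cdot\|^2$,

$$
\begin{aligned}
\frac2\eta\big(f(y_{t+1})-f(y_t)\big)&\le(1-\beta)\big\{\|g_t\|^2-2\langle q_t,g_t\rangle\big\}+\beta c\big\{c\|m_t\|^2-2\langle q_t,m_t\rangle\big\}\\
&=-\kappa\|q_t\|^2+(1-\beta)\|g_t-q_t\|^2+\beta c\big\{\|m_t-q_t\|^2-(1-c)\|m_t\|^2\big\}.
\end{aligned}
$$

Use (3) with $v=0$ and with $v=(1-c)m_{t-1}$, together with $(1-c)^2\le1-c$:

$$
\kappa\,\mathbb E\|q_t\|^2\le\frac2\eta\mathbb E\big[f(y_t)-f(y_{t+1})\big]+\beta c(1-c)\,\mathbb E\big[\|m_{t-1}\|^2-\|m_t\|^2\big]+\frac{\kappa\sigma^2}{b_t}.
$$

Sum over $0\le t<T$, use $y_0=x_0$ and $f(y_T)\ge f^\star$, and divide by $\kappa T$. ∎

### A.5 A Remark on the Earlier Sign Condition

The argument of Anonymous (2026) relies on its Proposition 1, which asserts that

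$$
R(c,\eta,\beta)=\frac c2\big\{1+L^2(1-\beta)^2(1+\eta)\big\}+\frac{Lc^2}2-\frac{c^2(1-L\eta c)}{4\eta(1-c)}
$$

is negative for all $c\in(\epsilon,1)$ and $\eta\in(0,\delta)$. This fails on part of that range. Take $L=1.6$, $\beta=0$, $\epsilon=0.0069$, $c=0.007$ and $\eta=0.001$. Then $\delta=0.0069/6.8>\eta$, but

$$
\frac Rc>\frac{1+L^2}{2}-\frac{c}{4\eta(1-c)}=1.78-\frac{1.75}{0.993}>0.
$$

Our proof does not involve $R$, and it shows that (1) is nevertheless true on its entire stated range.
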